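# How Much Guidance Can $N$ Score Evaluations Sustain? A Sharp Nine-Fourths Law for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-Free Guidance (CFG) becomes harder to integrate as the guidance scale $\omega$ grows. For collinear Gaussian mixtures, Qiu et al. [2026] located the stability boundary of the Euler sampler, under which the admissible guidance is linear in the number of steps. We determine the corresponding boundary for the best possible sampler. Our setting is a Gaussian class inside an arbitrary isotropic Gaussian mixture with bounded means, in any dimension and with any number of components. We give a deterministic solver that follows the guided probability flow to accuracy $\varepsilon$ with $\omega^{4/9}\,\mathrm{polylog}(\omega/\varepsilon)$ score evaluations. We then prove that the exponent is optimal. Every randomized sampler that matches the guided distribution to inverse-polynomial Wasserstein accuracy needs $\Omega(\omega^{4/9}/\log^2\omega)$ evaluations, even with exact scores. At high accuracy, therefore, $N$ evaluations sustain guidance $N^{9/4+o(1)}$ and no more.

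## 1 Introduction

Classifier-free guidance [Ho and Salimans, 2022] is the usual way to make a diffusion model follow its condition. It drives the sampler with

$$s_{\rm CFG}=s_{\rm cond}+(\omega-1)(s_{\rm cond}-s_{\rm uncond}).$$

The second term makes the sampling ODE stiff. Qiu et al. [2026] analyzed this effect for Gaussian mixtures with collinear means. They showed that an Euler step passes through convergent, mixed and divergent regimes, with thresholds on $\omega$ inversely proportional to the step size. They proposed lowering the guidance over time to follow the trend of this boundary.

That boundary belongs to one update rule. It does not say whether strong guidance is expensive in itself, or whether a better solver could deliver it cheaply. We therefore ask:

*what is the strongest guidance that any sampler can faithfully realize with $N$ score evaluations?*

Euler stability suggests $\omega\approx N$, and Chebyshev stabilization for linear problems suggests $\omega\approx N^2$. We show that the answer for Gaussian mixtures is $\omega\approx N^{9/4}$.

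### 1.1 Our Contribution

**The geometry of guided trajectories.** Without any collinearity assumption, a guided trajectory splits into $\tilde O(\omega^{1/3})$ nearly straight pieces. The posterior covariance along it has polylogarithmic total variation in nuclear norm.

**A solver below the square-root rate.** These facts give a solver with $\tilde O(\omega^{4/9})$ evaluations. The bound does not depend on the dimension or the number of components, and it is polylogarithmic in the accuracy.

**A matching barrier for all samplers.** We construct a mixture for which a single guided sample contains the entire null space of a hidden matrix. This forces $\tilde\Omega(\omega^{4/9})$ evaluations. A simpler mixture forces $\tilde\Omega(\omega^{1/3})$ evaluations even at very low accuracy.

## 2 Related Work

One line of work studies what exact guided dynamics produce [Wu et al., 2024, Chidambaram et al., 2024, Cao et al., 2026, Pfrommer et al., 2026]. Another treats sampling as a stiff problem, for example with stabilized Runge–Kutta methods [Tan et al., 2025]. Recent query bounds for diffusion sampling concern unguided sampling with inexact scores (arXiv:2612.27482, arXiv:2612.31494).

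Our solver uses several known tools. These are exponential integrators [Hochbruck and Ostermann, 2010], collocation by Picard iteration [Lee et al., 2018], and approximation of matrix exponentials through resolvents [Orecchia et al., 2012]. Local stability of the softmax Hessian underlies ball acceleration [Carmon et al., 2020]. Liu et al. [2023] obtain faster optimization from spectral decay of the Hessian.

The idea of charging each failed iteration to an improved matrix model is the "smooth-until-proven-guilty" principle of Karmarkar et al. [2025], who solve zero-sum games with $\tilde O(\epsilon^{-8/9})$ matrix-vector products. We implement it with the log-determinant potential and projections of Byrd and Nocedal [1989] and Kulis et al. [2009]. The conditioning argument in our lower bound is standard for matrix-vector queries [Sun et al., 2019, Braverman et al., 2020, Dereziński et al., 2026].

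The closest works are Qiu et al. [2026] and Zhang [2026]. The latter shows that guided DDIM on a uniform log-noise mesh needs order $\omega$ steps to be stable on a Gaussian model. It also gives a repaired step, whose error bound is not uniform in $\omega$. Both papers analyze particular schemes on models that reduce to scalar equations. We know of no published sublinear bound for accurately solving the nonlinear guided flow, and no published lower bound in $\omega$ that covers all samplers.

## 3 Preliminaries

**Forward process.** Let $dX_t=f(t)X_t\,dt+g(t)\,dB_t$, so that $X_t\mid X_0\sim\mathcal N(\gamma(t)X_0,\sigma^2(t)I)$. Guided sampling runs $\dot X=fX-\frac12g^2s_{\rm CFG}$ backward in time. We write $w=\omega-1$ and assume $w\ge2$.

**Assumption 3.1.** For parameters $R\ge1$ and $\pi\in(0,1]$:

1. **Shared covariance.** The data law is $\int\mathcal N(\mu_y+\sqrt\lambda\,a,\lambda I)\,\nu(da)$ for a probability measure $\nu$ on $\mathbb R^d$.
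2. **Bounded means.** The measure $\nu$ is supported on $\{|a|\le R\}$.
3. **Gaussian class.** The conditional law is $\mathcal N(\mu_y,\lambda I)$, and $\nu(\{0\})\ge\pi$.

**Whitened dynamics.** We use the Mahalanobis coordinates of Qiu et al. [2026, Lemma 4.1]. Put $D_t=\gamma^2\lambda+\sigma^2$, $z=(X-\gamma\mu_y)/\sqrt{D_t}$ and $\theta=\gamma\sqrt{\lambda/D_t}$. Define

$$P_{\theta,u}(da)\propto e^{\langle a,u\rangle-\theta^2|a|^2/2}\,\nu(da),\qquad m(\theta,u)=\int a\,P_{\theta,u}(da).$$

Then $s_{\rm cond}=-z/\sqrt{D_t}$ and $s_{\rm uncond}-s_{\rm cond}=\theta\,m(\theta,\theta z)/\sqrt{D_t}$. Since $\dot D_t=2fD_t+g^2$, we get $\dot z=wg^2\theta m/(2D_t)$ and $\dot\theta=-g^2\theta/(2D_t)$. For every noise schedule, the flow started from infinite noise is thus

$$\frac{dz}{d\theta}=-w\,m(\theta,\theta z),\qquad z(0)=\xi,\qquad 0\le\theta\le1.\tag{1}$$

The *guided law* is the law of $z(1)$ for a seed $\xi\sim\mathcal N(0,I)$. The model of Qiu et al. gives (1) with $\nu$ finitely supported on a line. The schedule plays no further role, and we reuse its letters.

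**Query model.** A sampler knows $d,\omega,R,\pi,\mu_y,\lambda$. One score evaluation, or *query*, returns the exact value of $m(\theta,u)$ at a chosen $\theta\in(0,1]$ and $u\in\mathbb R^d$. Queries may be adaptive and randomized, and other computation is free.

Let $\mathcal Q_{R,\pi}(\omega,\varepsilon)$ be the least query budget with which some sampler comes within $W_1$-distance $\varepsilon$ of the guided law, for all $d$ and all $\nu$ satisfying Assumption 3.1.

## 4 Query Complexity Analysis of CFG

### 4.1 From Short Euler Steps to Long Straight Steps

**Theorem 4.1.** *(Proof in App. A.1–A.5) There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $L\ge R+\log(w/(\pi\varepsilon))$. A deterministic solver using at most $CL^Cw^{4/9}$ queries returns $\hat z$ with $|\hat z-z(1)|\le\varepsilon$, for every $\nu$ satisfying Assumption 3.1 and every seed with*

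$$\int e^{\langle a,\xi\rangle^2/(4R^2)}\,\nu(da)\le e^L.\tag{2}$$

*A Gaussian seed satisfies (2) with probability at least $1-\sqrt2e^{-L}$. Moreover, $\mathcal Q_{R,\pi}(\omega,\varepsilon)\le CL^Cw^{4/9}$.*

**Proof Sketch.** Energy estimates divide the trajectory into about $K=w^{1/3}$ nearly straight cells. Within a cell, the flow is a small perturbation of a linear equation of stiffness $w/K$. Its matrix is the posterior covariance, which has bounded trace and changes little over the whole run. With about $\beta$ queries in total, one can maintain a preconditioner that lowers the stiffness by a factor $\beta$. The overall cost is $\beta+K\sqrt{w/(K\beta)}$, which is of order $w^{4/9}$ at $\beta=w^{4/9}$.

### 4.2 A Matching Barrier for All Samplers

**Theorem 4.2.** *(Proof in App. A.6–A.8) There are absolute constants $c,C_0>0$ such that, for all large $w$,*

$$\text{(a)}\ \ \mathcal Q_{3,1/5}(\omega,w^{-C_0})\ge\frac{c\,w^{4/9}}{\log^2w},\qquad\qquad\text{(b)}\ \ \mathcal Q_{3,1/5}(\omega,w^{1/7})\ge\frac{c\,w^{1/3}}{\log^2w}.$$

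**Proof Sketch.** For (a), we hide a matrix of size $n\approx w^{4/9}$ and nullity $k\approx w^{1/3}$ in the mixture. One score query reveals only one product with this matrix. Other components act as a clock with $k$ cycles. In each cycle, the flow writes a new vector, relaxes it onto the null space, and copies the result to a register. The final sample thus contains a basis of the null space, and finding such a basis takes $\Omega(n)$ products.

### 4.3 From Query Bounds to a Solver-Independent Boundary

The two theorems together answer the question of Section 1.

**Corollary 4.3.** *Fix $R\ge3$, $\pi\le1/5$ and $C\ge C_0$. Then $\mathcal Q_{R,\pi}(\omega,\omega^{-C})=\tilde\Theta(\omega^{4/9})$. Consequently, the largest guidance that $N$ queries can sustain at accuracy $\omega^{-C}$ is $N^{9/4+o(1)}$.*

## 5 Conclusion

For Gaussian mixtures, most of the linear cost suggested by Euler stability can be removed without changing the guidance. At high accuracy, a cost of $\omega^{4/9}$ cannot be removed by any sampler.

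**Limitations and Future Work.** We count only score evaluations and report no experiments. The solver uses exact scores, finite differences and $d\times d$ matrix computations, and its dependence on $R$ is not optimized. The hard mixture depends on $\omega$, has dimension about $\omega^{7/9}$, and includes continuous families of means. At constant accuracy, our bounds place the exponent in $[1/3,4/9]$ but do not determine it.

# Appendix

## A Proofs and Detailed Derivations

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

In A.1–A.5 we replace $(a,\theta)$ by $(a/R,R\theta)$. This preserves (1), with $|a|\le1$ and $\theta\in[0,R]$. We may assume that $L$ exceeds a large absolute constant. We write $A\lesssim_LB$ for $A\le L^CB$ with $C$ absolute.

Let $\mathrm{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, and let $\|\cdot\|_*$ be the nuclear norm. We use three elementary facts.

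- The Jacobian of $m(\theta,\cdot)$ is $\mathrm{Cov}(P_{\theta,u})\succeq0$, which has trace at most 1. Hence the distance between two solutions of (1) never increases. Also, a finite difference gives a product with this matrix, to any prescribed accuracy, in two queries.
- Changing the exponent in $P_{\theta,u}$ uniformly by at most $t$ moves the measure by $O(t)$ in Hel.
- We have $|E_Pf-E_{P'}f|\le\mathrm{Hel}(P,P')\,(2E_Pf^2+2E_{P'}f^2)^{1/2}$. In particular, $\|\mathrm{Cov}P-\mathrm{Cov}P'\|_*\lesssim\mathrm{Hel}(P,P')$.

### A.1 Energy Estimates

Along the exact trajectory, write $u=\theta z$, $P_\theta=P_{\theta,u}$, $E=E_{P_\theta}$ and $m=Ea$. Put

$$\zeta=z-\xi,\qquad V=-(\theta\zeta)'=w\theta m-\zeta,\qquad Y=\langle a,\xi\rangle-\theta|a|^2.$$

The exponent $\ell=\langle a,u\rangle-\theta^2|a|^2/2$ has derivative $X=Y-\langle a,V\rangle$. Let $\Lambda=\log\int e^\ell d\nu$ and $\mathcal I=\mathrm{Var}\,X$. The curve $P_\theta$ has Hellinger speed $\sqrt{\mathcal I}/2$.

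**Lemma A.1.** *Assume only (2) and $L\ge R+\log(1/\pi)$. Then, uniformly in $\theta$,*

$$|\zeta|+|V|+w\theta|m|\lesssim_L\sqrt w,\qquad EY^2\lesssim_L1,\qquad\Lambda\lesssim_L1.$$

*With $\theta_*=e^{-L^2}$,*

$$\int_{\theta_*}^R\Big(\frac1\theta+\sqrt{\mathcal I}+\frac{|(|V|^2)'|}{w}\Big)d\theta\lesssim_L1.\tag{3}$$

*Proof.* Let $Q=E\langle a,\xi\rangle^2$. We have $\Lambda(0)=0$, $\Lambda'=EX$ and $\langle m,\zeta\rangle=-(|\zeta|^2)'/(2w)$. Therefore

$$\Lambda+\frac{|\zeta|^2}{2w}+\int_0^\theta ws|m|^2ds=\int_0^\theta EY\,ds\le\int_0^\theta\sqrt Q\,ds.\tag{4}$$

The atom at 0 gives $\Lambda\ge-L$. Hence $\mathrm{KL}(P_\theta\|\nu)=E\ell-\Lambda\le\theta\langle m,\zeta\rangle+\theta\sqrt Q+L$. The Donsker–Varadhan inequality and (2) give $Q/4\le\mathrm{KL}(P_\theta\|\nu)+L$. Together these yield

$$Q\le8\theta\langle m,\zeta\rangle+32L^2.\tag{5}$$

Let $S=\max|\zeta|^2/(2w)$. Integration by parts gives $\int_0^R\theta\langle m,\zeta\rangle\le RS$, so $\int_0^RQ\le8LS+32L^3$. By (4), $S\le L+(8L^2S+32L^4)^{1/2}$. Thus $S$, $\int Q$, $\int w\theta|m|^2$ and $\Lambda$ are all $\lesssim_L1$.

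Next, $m'=\mathrm{Cov}(a,X)$ and $V'=2wm+w\theta m'$. Since $\langle a,V\rangle=Y-X$,

$$\frac{(|V|^2)'}{2w}=2\langle m,V\rangle+\theta\big(\mathrm{Cov}(Y,X)-\mathcal I\big).\tag{6}$$

Here $\langle m,V\rangle=w\theta|m|^2+(|\zeta|^2)'/(2w)$, and $\mathrm{Cov}(Y,X)-\mathcal I\le(EY^2-\mathcal I)/2$. Integrating from $V(0)=0$ gives $|V|^2/w+\int\theta\mathcal I\lesssim_L1$. Then $w\theta|m|\le|V|+|\zeta|\lesssim_L\sqrt w$, and (5) bounds $Q$ pointwise.

Finally, (6) gives $|(|V|^2)'|/w\lesssim_L1/\theta+\theta\mathcal I$. Cauchy–Schwarz gives $(\int_{\theta_*}^R\sqrt{\mathcal I})^2\le\log(R/\theta_*)\int\theta\mathcal I$. This proves (3). ∎

### A.2 Straight Cells

Set

$$\alpha=L^{-10},\qquad K=L^{C_1}w^{1/3},\qquad\eta=1+wR^2/K,$$

where $C_1$ is a sufficiently large absolute constant. In particular, $R^2/K\le\alpha^2/\sqrt\eta$ and $\eta\le2w^{2/3}$.

Divide $[\theta_*,R]$ into $\lesssim_LK$ intervals, called *cells*, on each of which the integral in (3) is at most $1/K$. The cells are used only in the analysis.

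**Lemma A.2.** *If $\theta_0<\theta_1=\theta_0+h$ lie in one cell, then $h\le2\theta_0/K$, $\mathrm{Hel}(P_{\theta_0},P_{\theta_1})\le1/K$, and*

$$|u(\theta_1)-u(\theta_0)-hu'(\theta_0)|\le\alpha^2.$$

*Proof.* The first two claims follow from the definition of a cell. Let the subscript 0 denote values at $\theta_0$, and take integrals over $[\theta_0,\theta_1]$. We have

$$\frac d{d\theta}\mathrm{KL}(P_{\theta_0}\|P_\theta)=(E-E_0)X=(E-E_0)Y-\langle m-m_0,V\rangle.$$

Since KL is nonnegative, $\int\langle m-m_0,V\rangle\le\int(E-E_0)Y\lesssim_Lh/K$. Moreover,

$$V-V_0=w\theta_0(m-m_0)+\big[w(\theta-\theta_0)m-(\zeta-\zeta_0)\big].$$

The bracket has norm at most $2hw\max|m|\lesssim_L\sqrt w/K$. Hence $\int\langle V-V_0,V\rangle\lesssim_Lhw/K$.

Now $|V-V_0|^2=2\langle V-V_0,V\rangle+|V_0|^2-|V|^2$, and $|V|^2$ varies by at most $w/K$ on a cell. So $\int|V-V_0|^2\lesssim_Lhw/K$. Since $u'=\xi-V$, the squared deviation from the tangent is $\lesssim_Lh^2w/K\lesssim_Lw/K^3$. The hidden exponents do not depend on $C_1$, so a large $C_1$ gives the claim. ∎

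### A.3 One Long Step

Given $(\theta_0,u_0)$, put $m_0=m(\theta_0,u_0)$. Call a step $h>0$ with predicted increment $v\in\mathbb R^d$ *admissible* if $h\le\min(\theta_0/K,R-\theta_0)$ and

$$\Big|\frac{hu_0}{\theta_0}-wh\theta_0m_0-v\Big|+wh^2|m_0|\le\alpha,\qquad\langle m(\theta_0,u_0+8v)-m_0,v\rangle\le\frac{\alpha^2}\eta.\tag{7}$$

This can be tested with two queries. Let $P=P_{\theta_0,u_0}$, $H=\mathrm{Cov}P$ and $\kappa=w\theta_0h\le\eta$. An *exponential call* computes $\int_0^1q(r)e^{-r\kappa H}b\,dr$ to error $e^{-L^3}|b|$, for a given vector $b$ and a given scalar function $q$ with $|q|\le L$.

**Lemma A.3.** *For an admissible step, $\lesssim_L1$ queries and exponential calls produce an explicit curve on $[\theta_0,\theta_0+h]$ that is uniformly within $e^{-L^2}$ of the solution of (1) with $z(\theta_0)=u_0/\theta_0$.*

*Proof.* **Reformulation.** Write $\theta=\theta_0+hs$ and $u=u_0+sv+e(s)$. The equation $u'=u/\theta-w\theta m$ becomes

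$$\frac{de}{ds}=-\kappa He+N(s,e),\qquad N(s,e)=\frac{hu}\theta-v-wh\theta\,m(\theta,u)+\kappa He,\qquad e(0)=0.$$

For real arguments, $O(1)$ queries give $N$ to any accuracy. For the analysis, we let $e\in\mathbb C^d$ and $s\in\Omega=\{0<|s|<3,\ |\arg s|<\pi/4\}$.

Define $B:\mathbb C^d\to L^2(P)$ by $Be=\langle a-m_0,e\rangle$, extended bilinearly. Then $H=B^\top B$. Put

$$F=\exp\big(sBv+Be-(\theta^2-\theta_0^2)|a|^2/2\big),\qquad\rho=F/E_PF.$$

We have $m-m_0=B^\top(\rho-1)$, and so

$$N=f(s)+\frac{he}\theta-\kappa B^\top\Big[\frac\theta{\theta_0}(\rho-1)-Be\Big],\qquad f(s)=\frac{hu_0-\theta_0v}\theta-wh\theta m_0.$$

The first inequality in (7) gives $|f|\lesssim\alpha$ on $\Omega$.

**The nonlinearity is small.** Let $\psi(t)=\log E_Pe^{tBv}$ and $\phi(x)=e^x-1-x$. The second inequality in (7) says that $\psi'(8)\le\alpha^2/\eta$. By convexity, $E_P\phi(8Bv)=e^{\psi(8)}-1\lesssim\alpha^2/\eta$. For real $x$ and $s\in\Omega$, we have $|e^{sx}-1|^2\lesssim\phi(8x)$. Hence $\|e^{sBv}-1\|_2\lesssim\alpha/\sqrt\eta$.

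Also $|\theta^2-\theta_0^2|\lesssim R^2/K\le\alpha/\sqrt\eta$ and $\|Be\|_\infty\le2|e|$. So, for $|e|$ below a small constant,

$$\|F-1-Be\|_2\lesssim\alpha/\sqrt\eta+|e|\,\|Be\|_2.$$

Since $E_PBe=0$, the same bound holds for $|E_PF-1|$, and then for $\|\rho-1-Be\|_2$.

Introduce the norms $\|x\|_\pm=|(I+\kappa H)^{\pm1/2}x|$. They satisfy $\|e\|_+^2=|e|^2+\kappa\|Be\|_2^2$ and $\|\kappa B^\top g\|_-\le\sqrt\kappa\|g\|_2$. Thus, for $s\in\Omega$ and $\|e\|_+\le2\sqrt\alpha$, the map $N$ is holomorphic and

$$\|N(s,e)\|_-\lesssim\alpha+\|e\|_+^2\lesssim\alpha.$$

By Cauchy's estimate, $N(s,\cdot)$ is $O(\sqrt\alpha)$-Lipschitz from $\|\cdot\|_+$ to $\|\cdot\|_-$ on the ball $\|e\|_+\le\sqrt\alpha$.

**Analyticity.** Let $(Tg)(s)=\int_0^se^{-(s-r)\kappa H}g(r)\,dr$. For $r\in\Omega$, we have $\|(I+\kappa H)e^{-r\kappa H}\|\lesssim\min(1+\kappa,1/|r|)$. So $T$ has norm $O(L)$ from $\sup\|\cdot\|_-$ to $\sup\|\cdot\|_+$. Therefore $e\mapsto TN(\cdot,e)$ is a contraction on the holomorphic functions on $\Omega$ with $\sup\|e\|_+\le\sqrt\alpha$. Its fixed point $e^*$ is the exact solution. Put $N^*(s)=N(s,e^*(s))$.

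**Collocation.** Let $p=\lceil L^3\rceil$. Let $\Pi$ be degree-$p$ Chebyshev interpolation on each interval $[2^{-j},2^{1-j}]$, $1\le j\le p$, and zero on $[0,2^{-p})$. Such interpolation has norm $O(\log p)$. Its error is $O(3^{-p})$ for functions that are holomorphic and bounded by 1 in the Bernstein ellipse of parameter 3 [Trefethen, 2013, Theorems 15.2 and 8.2]. These ellipses lie in $\Omega$. On $[0,1]$, therefore,

$$\|T\Pi N^*-e^*\|_++\|\Pi e^*-e^*\|_+\lesssim(1+\kappa)2^{-p}.$$

Consider the map $e\mapsto T\Pi N(\cdot,e)$ on the values at the $O(p^2)$ nodes. It is a $\frac12$-contraction from the ball of radius $\sqrt\alpha$ into the ball of half that radius. Expanding $\Pi$ in the Lagrange basis, one application takes $O(p^2)$ queries and $O(p^4)$ exponential calls.

Apply this map $p$ times, starting from $e=0$, and interpolate the result. Including the errors of the calls, the error in $u$ is at most $e^{O(L)}2^{-p}$. Our steps will have $\theta_0\ge\theta_*$, so dividing by $\theta$ gives the claim. ∎

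### A.4 Sharing the Linear Algebra between Steps

**Lemma A.4.** *Suppose the matrices $H_1,H_2,\dots$ of successive steps satisfy $\sum_n\|H_{n+1}-H_n\|_*\lesssim_L1$. Then $J$ exponential calls cost $\lesssim_Lw^{4/9}+Jw^{1/9}$ queries in total.*

*Proof.* **Resolvents.** Fix $1\le\beta\le w$, and let $A=I+\beta H_n$ for the current $n$. We first show that $J'$ solves of $Ax=b$, each to error $O(\epsilon)|b|$ with $\epsilon=e^{-2L^3}$, cost $\lesssim_L\beta+J'$ queries.

Maintain a matrix $G$ with $I\preceq G\preceq(1+\beta)I$, initially $G=I$. The potential is the Bregman divergence

$$\mathcal D(A,G)=\mathrm{tr}(G^{-1}A)-\log\det(G^{-1}A)-d\ \ge0.$$

It starts at no more than $\beta$. Its gradient in $A$ is $G^{-1}-A^{-1}$, which has operator norm at most 1. So the changes of $n$ raise it by $\lesssim_L\beta$ in total.

To solve a system, start with $x=0$ and $r=b$. Repeatedly set $s=G^{-1}r$ and compute $y$ with $|y-As|\le\epsilon|s|$.

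- If $\|r-y\|_{G^{-1}}\le\frac12\|r\|_{G^{-1}}$, replace $(x,r)$ by $(x+s,r-y)$.
- Otherwise, replace $G$ by the minimizer $G^+$ of $\mathcal D(\cdot,G)$ over $\mathcal C=\{X:I\preceq X\preceq(1+\beta)I,\ |Xs-y|\le\epsilon|s|\}$, and restart this solve.

Note that $|s|\le\|r\|_{G^{-1}}$. After $O(L^3)$ consecutive successes, $|b-Ax|\le3\epsilon|b|$, and we stop.

At a failure, $\|r-G^+G^{-1}r\|_{G^{-1}}\ge\frac13\|r\|_{G^{-1}}$. So $G^{-1}G^+$ has an eigenvalue outside $(2/3,4/3)$, and $\mathcal D(G^+,G)\gtrsim1$. The set $\mathcal C$ is convex and contains $A$. First-order optimality of $G^+$ then gives

$$\mathcal D(A,G^+)\le\mathcal D(A,G)-\mathcal D(G^+,G).$$

There are thus $\lesssim_L\beta$ failures, each wasting $O(L^3)$ queries.

**Exponentials.** Let $\gamma=\tau/\beta\ge1$. Substituting $(1+\beta\lambda)^{-1}=\cos^2\varphi$ turns $e^{-\tau\lambda}$ into $g(\varphi)=\exp(-\gamma\tan^2\varphi)$.

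For $|\varphi|<\pi/2$, consider the complex disc of radius $c\cos\varphi/\sqrt\gamma$ about $\varphi$. On it, $\tan$ changes by $O(c\sec\varphi/\sqrt\gamma)$. For a small constant $c$, this gives $|g|\le2e^{-\sec^2\varphi/4}$ on the disc. By Cauchy's estimate, $g$ is a smooth, even, $\pi$-periodic function with $|g^{(j)}|\le(C\sqrt\gamma\,j^2)^j$.

Take $j=\lceil2L^3\rceil$ and truncate the Fourier series after $O(\sqrt\gamma\,j^2)$ terms. This approximates $e^{-\tau H}$, to error $e^{O(L)}\epsilon$, by a Chebyshev sum in $2A^{-1}-I$. The sum has degree $\lesssim_L\sqrt\gamma$ and coefficients bounded by 2. The three-term recurrence amplifies the errors of the solves by only a polynomial in the degree.

Let $\beta_*$ be the largest power of two not exceeding $w^{4/9}$. Split each exponential call according to $\tau=r\kappa$:

- For $\tau\le1$, use the Taylor series in $H$.
- For $\tau\in[\beta,2\beta]$ with dyadic $\beta<\beta_*$, use the resolvent with parameter $\beta$.
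- For $\tau\in[\beta_*,\eta]$, use the resolvent with parameter $\beta_*$.

In each range, integrating the coefficients against $q$ gives a single polynomial. Its degree is $\lesssim_L1+\sqrt{\eta/\beta_*}\lesssim w^{1/9}$. Keep a separate matrix $G$ for each $\beta$. Since $\sum\beta\le2\beta_*$, the lemma follows. ∎

### A.5 Proof of Theorem 4.1

**The solver.** Set $\hat z=\xi$ on $[0,\theta_*]$, and write $\hat u=\theta\hat z$. At the current time $\theta_0$, test all steps $h=2^j\theta_*\le\theta_0/K$, $j\ge0$, with

$$u_0=\hat u(\theta_0),\qquad v=\hat u(\theta_0)-\hat u(\theta_0-h).$$

Take the largest admissible step, using Lemmas A.3 and A.4. If none is admissible, hold $\hat z$ constant for time $\theta_*$. Stop at $\theta=R$.

Each step has error at most $w\theta_*$, and the flow is nonexpansive. So, for the first $e^{L^2/3}$ steps, $|\hat z-z|\le e^{-L^2/2}\le\varepsilon$. We show that the solver finishes well before then.

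**Steps inside a cell are admissible.** Suppose $[\theta_0-h,\theta_0+9h]$ lies in one cell. Then $h\le\theta_0/K$. Lemma A.2, applied at $\theta_0-h$ and at $\theta_0$, gives

$$|hu'(\theta_0)-v|\lesssim\alpha^2,\qquad|\hat u(\theta_0+9h)-u_0-9v|\lesssim\alpha^2.$$

Lemma A.1 gives $wh^2|m_0|\le L^C\sqrt w/K^2\le\alpha^2$. Thus the first inequality in (7) holds.

For the second, let $P^-=P_{\theta_0,u_0-v}$ and $P^+=P_{\theta_0+9h,\hat u(\theta_0+9h)}$. Both are within Hellinger distance $O(\delta)$ of $P=P_{\theta_0,u_0}$, where $\delta=R^2/K$. Put $W=\log(dP/dP^-)$, which equals $\langle a,v\rangle$ plus a constant, and put $\rho^+=dP^+/dP$. Then

$$E_P\big[(1-e^{-W/2})^2+(1-\sqrt{\rho^+})^2\big]\lesssim\delta^2.\tag{8}$$

Uniformly in $a$, we have $\log\rho^+=9W+b+O(1)$ for some constant $b$. By (8), some point has $|W|\le1$ and $|\log\rho^+|\le1$. Hence $b=O(1)$ and $\rho^+\asymp e^{9W}$.

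It follows that $\phi(9W)$ is at most a constant times the integrand of (8). Indeed, the second term controls it where $W$ exceeds a large constant, and the first term controls it elsewhere. Since $\psi$ is convex and nonnegative,

$$\psi'(8)\le\psi(9)=\log E_Pe^{9W}-9E_PW\le E_P\phi(9W)\lesssim\delta^2\le\alpha^4/\eta.$$

This gives the second inequality in (7).

**Counting.** Suppose $\theta_0$ is at distance $x$ from the nearer end of its cell. Unless it is the last step, the step taken has length at least $\max(\theta_*,x/18)$. So $O(L^2)$ steps start in each cell, and there are $\lesssim_Lw^{1/3}$ steps in all.

By (3) and the error bound, $\sum_n\|H_{n+1}-H_n\|_*\lesssim1+\int_{\theta_*}^R\sqrt{\mathcal I}\lesssim_L1$. Lemma A.4 with $J\lesssim_Lw^{1/3}$ now bounds the number of queries by $L^Cw^{4/9}$.

**Gaussian seeds.** The left side of (2) has expectation at most $\sqrt2$, so Markov's inequality gives the stated probability. To bound $\mathcal Q$, run the solver with $4L$ and $\varepsilon/2$, and stop it if it exceeds its budget. Project its output onto the ball of radius $wR$ about $\xi$, which contains the true endpoint. Seeds violating (2) then contribute at most $2\sqrt2\,wRe^{-4L}\le\varepsilon/2$ to the expected error. ∎

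### A.6 A Hidden Null Space

We return to $\theta\in[0,1]$ and start with fresh notation. "With high probability" means with probability $1-o(1)$ as $w\to\infty$.

Write $x=(x_1,x_2)\in\mathbb R^n\oplus\mathbb R^n$. Let $b_1,\dots,b_n$ be the standard basis of the first summand, and let $E_0$ be the second summand. For a uniformly random subspace $E\subset\mathbb R^{2n}$ of dimension $m\in[n/2,n]$, set

$$M=P_E+P_{E_0},\qquad\mathcal K=\ker M,$$

where $P_E$ denotes orthogonal projection.

Realize $E$ as the range of a standard Gaussian $2n\times m$ matrix $\Gamma$, with upper $n\times m$ block $\Gamma_1$. Then $\mathcal K=\ker\Gamma_1^\top\oplus0$ is a uniform $(n-m)$-dimensional subspace of the first summand.

The singular values of a $p\times q$ Gaussian matrix with $p\ge q$ lie in $[\sqrt p-\sqrt q-t,\sqrt p+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001]. So $\|\Gamma\|\le3\sqrt n$ with high probability. In that case, for all $x$,

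$$|\Gamma_1^\top x_1|\le3\sqrt n\,(|P_Ex|+|x_2|)\lesssim\sqrt{n\,x^\top Mx}.\tag{9}$$

In particular, every nonzero eigenvalue of $M$ is $\gtrsim\sigma_{\min}(\Gamma_1)^2/n$.

**Lemma A.5.** *There is $c>0$ such that, for $n/2\le m<n$ and large $n$, an adaptive randomized test using at most $cn$ products with $P_E$ has acceptance probabilities under $\dim E=m$ and $\dim E=m+1$ that differ by at most $1/10$.*

*Proof.* Fix the randomness of the test. The span $U$ of the first $j$ queries and answers is invariant under $P_E$, and $P_E$ is known on it. So we may assume that the next query is a unit vector $v\perp U$.

By induction and rotation invariance, $\dim U=2j$, and $E\cap U^\perp$ is conditionally uniform of dimension $m-j$ in $U^\perp$. The answer is therefore $\beta v+\sqrt{\beta(1-\beta)}\,v'$. Here $\beta\sim\mathrm{Beta}(\frac{m-j}2,\frac{2n-m-j}2)$, and $v'$ is an independent uniform unit vector orthogonal to $U$ and $v$.

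Only the law of $\beta$ depends on $m$. For $j\le n/4$, increasing $m$ by one changes this law by $O(1/n)$ in KL, because the second derivative of the log-gamma function is $O(1/t)$ for $t\ge1$. The chain rule and Pinsker's inequality finish the proof. ∎

### A.7 The Hard Mixture

Put $A=\lceil\log^2w\rceil$, $k=\lfloor w^{1/3}/A\rfloor$ and $n=\lfloor w^{4/9}/A\rfloor$. Call a quantity *negligible* if it is $O(e^{-cA})$, and hence smaller than every fixed power of $1/w$.

Since $k/\sqrt n\to\infty$, the following hold with high probability.

- **(G1)** For $m\in\{n-k,n-k+1\}$, the nonzero eigenvalues of $M$ are $\gtrsim(k/n)^2$. This follows from (9) and $\sigma_{\min}(\Gamma_1)\gtrsim k/\sqrt n$.
- **(G2)** For $m=n-k$, we have $\sigma_{\min}(P_{\mathcal K}[b_1\cdots b_k])\ge1/w$.

For (G2), realize $\mathcal K$ as the range of an $n\times k$ Gaussian matrix, of norm at most $3\sqrt n$. In its top $k\times k$ block, each row has distance $|\mathcal N(0,1)|$ from the span of the others. By a union bound, this block has smallest singular value at least $k^{-2}$ with high probability. Finally, $k^{-2}/(3\sqrt n)\ge1/w$.

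**Construction.** The state consists of a clock $z_0$, switches $z_1,\dots,z_{2k}$, a work vector $x\in\mathbb R^{2n}$, and registers $r_1,\dots,r_k\in\mathbb R^{2n}$. Let $e_j$ be the unit vector of coordinate $z_j$. The space of $(x,r)$ has dimension $D=2n(k+1)$. Set

$$\delta=w^{-1/2},\qquad\alpha=C_2kA\delta,\qquad t_j=(k+j)A,\qquad\sigma=w^{-C_3},$$

with absolute constants $C_2$ and then $C_3$ chosen below. Take $\dim E=n-k$. Write $\mathbb S(U)$ for the uniform law on the unit sphere of a subspace $U$. Let $\nu$ be the normalized sum of the following pieces.

| Piece | Location of $a$ | Mass |
|---|---|---|
| class | $0$ | $1$ |
| driver | $-\delta e_0$ | $1$ |
| two matrix pieces | $\mathbb S(E)$ and $\mathbb S(E_0)$, in the $x$-space | $1$ each |
| eraser | $-(\alpha/k)e_0+\mathbb S(\mathbb R^D)$ | $A^{-2}$ |
| switch $j\le2k$ | $\alpha e_0-e_j$ | $e^{-t_j}$ |
| writer $i\le k$ | $\alpha e_0-2e_{2i-1}-b_i$, with $b_i$ in the $x$-space | $\sigma e^{-t_{2i-1}}$ |
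| reader $i\le k$ | $\alpha e_0-2e_{2i}+\mathbb S(\Delta_i)$ | $\sigma e^{-t_{2i}}$ |

Here $\Delta_i$ is the diagonal $\{x=r_i\}$ of the $(x,r_i)$-space. Writers and readers are together called *probes*, and probe $j$ is the one involving $e_j$. For large $w$, Assumption 3.1 holds with $R=3$ and $\pi=1/5$.

For $q=\dim U$, expanding in moments gives

$$E_{\mathbb S(U)}e^{\langle a,u\rangle}=\Phi_q(|P_Uu|),\qquad E_{\mathbb S(U)}\,a\,e^{\langle a,u\rangle}=\frac{\Phi_{q+2}(|P_Uu|)}q\,P_Uu,\tag{10}$$

where

$$\Phi_q(t)=\sum_{j\ge0}\frac{t^{2j}}{2^jj!\,q(q+2)\cdots(q+2j-2)},\qquad1+\frac{t^2}{2q}\le\Phi_q(t)\le e^{t^2/(2q)}.$$

The norm $|a|$ is constant on each piece. So, given $\dim E$, **each score query can be answered with one product by $P_E$.**

Call a seed *good* if its clock and switch coordinates have absolute value at most $\log w$, and $|x|,|r_i|\le2\sqrt n$ for all $i$. A Gaussian seed is good with high probability.

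**Lemma A.6.** *Assume (G1) and a good seed. There is an absolute constant $C$, independent of $C_3$, such that for large $C_3$ and $w$,*

$$r_i(1)=-G_i\sum_{l\le i}F_l\,P_{\mathcal K}b_l+O(\sigma^3w^C),\qquad F_l,\,G_i\in[\sigma w^{-C},\sigma w^C].$$

*Proof.* The *weight* of a piece is its integral of $e^{\theta\langle a,z\rangle-\theta^2|a|^2/2}$, using the masses in the table. Let $Z\ge1$ be the total weight, let $p_j$ be the weight of switch $j$, and put $\tau=\alpha\theta z_0$.

We work on the maximal initial interval on which

$$-2\log w\le z_0\le4\sqrt w,\qquad p_j\le kA^{3/2}/w\ \text{ for all }j,\qquad\text{total probe weight}\le w^{-5}.\tag{11}$$

Steps 1–3 improve each inequality strictly, so this interval is $[0,1]$.

**Step 1: the clock.** The probes contribute drift at most $3w^{-4}$. By (10), the matrix pieces and the eraser cannot increase $|x|$ or any $|r_i|$. These norms thus stay below $3\sqrt n$.

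It follows that the driver and the matrix pieces have weight $\asymp1$, the eraser has weight $\asymp A^{-2}e^{-\tau/k}$, and $Z\asymp1$. The driver contributes between $2c\sqrt w$ and $\sqrt w$ to $z_0'$, with $c$ independent of $C_2$. The eraser contributes $O(C_2\sqrt w/A)$. The switches contribute $O(C_2k^3A^{5/2}/\sqrt w)=o(\sqrt w)$. Hence

$$c\sqrt w\le z_0'\le2\sqrt w.$$

This improves the first condition in (11).

Take $C_2=5/c$. Up to an additive $o(1)$, we have $5kA\theta^2\le\tau\le2C_2kA\theta^2$. Let $\theta_1$ be the first time at which $\tau=kA$. Then $\theta_1\asymp1$, and $\tau'\asymp kA$ after $\theta_1$. Moreover, $\tau$ passes $t_{2k}+A$ before time 1.

**Step 2: erasing the seed.** Each switch coordinate is nondecreasing, so $z_j\ge-\log w$. While $\tau\le kA/2$, each probe has weight $\lesssim\exp(-kA/2+2\log w+3\sqrt n)$, which is negligible.

For $\theta\le c'/\sqrt A$ we have $\tau\le k$. During this time, by (10), the eraser contracts $(x,r)$ at rate $\gtrsim w\theta/(A^2D)$. The integrated rate is $\gtrsim w/(A^3D)\ge A$. So $(x,r)$ is negligible when $\tau=kA/2$, and by (11) its norm stays below 1 afterward.

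Until $\theta_1$, every switch and probe therefore has weight $\lesssim w^2e^{-A}$. At time $\theta_1$, the vector $(x,r)$ is still negligible, and $z_j\le\log w+1$.

**Step 3: the pulses.** After $\theta_1$, we have $p_j\asymp e^{\tau-t_j-\theta z_j}$ and $z_j'\ge wp_j/Z$. Therefore

$$(\log p_j)'\le\tau'-z_j-\theta z_j'\le CkA-cwp_j.$$

Hence $p_j\lesssim kA/w$, which improves the second condition in (11). Together with $z_j\ge-\log w$, it gives $\theta z_j\ge(\tau-t_j)_+-O(\log w)$.

For the reverse bound, note that $(\tau-t_j)_+/\theta=(\alpha z_0-t_j/\theta)_+$ is nondecreasing. Whenever $z_j$ exceeds this quantity by $2\theta_1^{-1}\log w$, we have $p_j\le w^{-2}$ and so $z_j'\le1$. Thus

$$\theta z_j=(\tau-t_j)_++O(\log w).$$

Probe $j$ has weight $\asymp\sigma e^{\tau-t_j-2\theta z_j}=\sigma e^{-|\tau-t_j|+O(\log w)}$, with constants independent of $C_3$. For large $C_3$, this improves the last condition in (11).

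**Step 4: writing and reading.** After $\theta_1$, the eraser is negligible. Up to negligible terms, (10) gives

$$x'=-(\lambda P_E+\lambda_0P_{E_0})x+\sum_if_ib_i-\sum_ig_i(x+r_i),\qquad r_i'=-g_i(x+r_i).$$

The coefficients are positive scalar functions of $\theta$ satisfying

$$\lambda,\lambda_0\asymp w/n,\qquad f_i=\sigma e^{-|\tau-t_{2i-1}|+O(\log w)},\qquad g_i=\sigma e^{-|\tau-t_{2i}|+O(\log w)}.$$

Put $F_i=\int_{\theta_1}^1f_i$ and $G_i=\int_{\theta_1}^1g_i$. These satisfy the stated bounds.

The homogeneous system is nonexpansive, so $|x|\le\sigma w^{O(1)}$, and then $|r_i|\le\sigma^2w^{O(1)}$. Drop the last sum from the equation for $x$, and drop $g_ir_i$ from the equation for $r_i$. This changes $r_i(1)$ by at most $\sigma^3w^{O(1)}$.

While $|\tau-t_{2i}|\le A/2$, all the $f_l$ are negligible. The passage from $\tau=t_{2i}-A/2$ to $\tau=t_{2i}-A/4$ takes time $\gtrsim1/k$. By (G1), during this passage the part of $x$ orthogonal to $\mathcal K$ shrinks by the factor

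$$\exp\Big(-c\,\frac wn\cdot\frac{k^2}{n^2}\cdot\frac1k\Big)\le e^{-c'A^2}.$$

The part of $x$ in $\mathcal K$ simply integrates $\sum_lf_lP_{\mathcal K}b_l$. So, throughout the window $|\tau-t_{2i}|\le A/4$, we have $x=\sum_{l\le i}F_lP_{\mathcal K}b_l$ up to a negligible error. Outside this window, $g_i$ is negligible. Integrating $r_i'=-g_ix$ proves the lemma. ∎

### A.8 Proof of Theorem 4.2

**Part (a).** The main terms in Lemma A.6 are the columns of

$$-P_{\mathcal K}[b_1\cdots b_k]\ \mathrm{diag}(F)\ U\ \mathrm{diag}(G),$$

where $U$ is the upper triangular matrix of ones. Since $\|U^{-1}\|\le2$, (G2) shows that this matrix has smallest singular value at least $\sigma^2w^{-2C-1}/2$.

Fix $C_3$ large. Then, for any $\hat z$ within $\sigma^3$ of $z(1)$, the registers of $\hat z$ span a $k$-dimensional space whose unit vectors lie within $1/w$ of $\mathcal K$. In particular,

$$|Mv|\le2|v|/w\quad\text{for all $v$ in this span.}\tag{12}$$

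Put $C_0=3C_3+1$, and suppose a sampler achieves $W_1$-error $w^{-C_0}$ with $q$ queries. We use it to distinguish $\dim E=n-k$ from $\dim E=n-k+1$.

Run the sampler for at most $q$ queries. Answer each query by (10), using one product with $P_E$ and *the value $n-k$ for the dimension*. Accept if the output registers span a $k$-dimensional space satisfying (12). Checking this takes $k$ more products.

If $\dim E=n-k$, the simulation is exact. By Markov's inequality, the output can be coupled to lie within $\sigma^3$ of $z(1)$ with probability $1-O(1/w)$. So the test accepts with high probability.

If $\dim E=n-k+1$, then $\dim\mathcal K=k-1$. Every $k$-dimensional space then contains a unit vector orthogonal to $\mathcal K$. By (G1), that vector has $|Mv|\gtrsim(k/n)^2\gg1/w$. So the test rejects with high probability, whatever the sampler does with the simulated answers.

Lemma A.5 now gives $q+k>cn$. Hence $q\gtrsim w^{4/9}/\log^2w$.

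**Part (b).** Now take $n=\lfloor w^{1/3}/A\rfloor$, $\delta=1/(nA)$ and $\dim E=n-1$. On $\mathbb R^{2n}$, let $\nu$ give mass $1/4$ to each of $0$, $-\delta b_1$, $\mathbb S(E)$ and $\mathbb S(E_0)$.

Apply Lemma A.1 with $R=1$ and $L$ a large constant. With probability at least $0.99$ over the seed, $\Lambda\lesssim1$ throughout the flow. By (10), this implies

$$\theta^2z^\top Mz\lesssim n.\tag{13}$$

Let $v$ be a unit vector spanning $\mathcal K$, with $\beta=\langle b_1,v\rangle\ge0$. With high probability, $A^{-1/4}\le\beta\sqrt n\le A^{1/4}$.

We also have $|\Gamma_1^+b_1|\le A$ with high probability, where $\Gamma_1^+$ is the pseudoinverse. Indeed, each diagonal entry of $(\Gamma_1^\top\Gamma_1)^{-1}$ has law $1/\chi_2^2$. Truncating these entries at $n^2$ and applying Markov's inequality shows that their sum is at most $nA$ with high probability. By rotation invariance, the conditional mean of $|\Gamma_1^+b_1|^2$ given $\Gamma_1^\top\Gamma_1$ is this sum divided by $n$. A second application of Markov's inequality gives the bound.

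Put $y=\delta\beta\langle z,v\rangle$. Since $b_1=\beta v+\Gamma_1\Gamma_1^+b_1$, inequalities (9) and (13) give $\theta\delta\langle b_1,z\rangle\le y_++O(1)$. Only the atom $-\delta b_1$ moves $z$ along $v$. Hence

$$y'\gtrsim w\delta^2\beta^2e^{-y_+}\ge e^{-y_+}.$$

With high probability $y(0)=o(1)$. So $y(1)\gtrsim1$, and $|z(1)|\gtrsim n^{3/2}A^{3/4}$. By (13), every $\hat z$ within $\sqrt n$ of $z(1)$ is nonzero and satisfies

$$\hat z^\top M\hat z\le|\hat z|^2/(n^2A).\tag{14}$$

Since $w^{1/7}=o(\sqrt n)$, a sampler with $W_1$-error $w^{1/7}$ outputs such a vector with probability at least $0.9$.

If instead $\dim E=n$, then $\Pr[\sigma_{\min}(\Gamma_1)\le t/\sqrt n]\le2.35\,t$ [Sankar et al., 2006]. By (9), with high probability no nonzero vector satisfies (14).

Simulate the sampler as in part (a), and check (14) with one more product. Lemma A.5 gives $q+1>cn$. Hence $q\gtrsim w^{1/3}/\log^2w$. ∎
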